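# Reliability of Convex Splitting with Arbitrary Auxiliary States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex splitting hides one half of a bipartite state $\rho_{AB}$ at a random position among $M$ registers. Cheng, Gao, Li, and Qiu determined its trace-distance reliability function when the other registers hold independent copies of a reference state. We allow those registers to be in any joint state, and bound the best exponent for $n$ copies of a finite-dimensional non-product state with $M\approx e^{nR}$. Up to a critical rate, independent registers with the best reference state are optimal. Above it, correlated registers are strictly better, and our bounds involve $\ell_p$ norms of operator Schmidt coefficients. The converse holds for every such state at every rate. Separable auxiliary states attain it as long as its slope is at most $3/4$. They attain it at all rates if $A$ is classical or if $\rho_{AB}$ is pure or Bell-diagonal. For general states, the exact exponent at higher rates remains open.

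## I. Introduction

Many quantum protocols need to remove the correlations between a system $A$ and a reference $B$. Convex splitting [1] does this by placing $A$ at a uniformly random position among $M$ registers and forgetting the position. The other $M-1$ registers, which we call *auxiliary*, are usually prepared independently. For the input $\rho_{AB}^{\otimes n}$, with $M\approx e^{nR}$ and each auxiliary register in the state $\tau_A^{\otimes n}$, the trace-distance error has exponent
$$
\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\Big(R-\min_{\sigma_B}D^*_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)\Big),\tag{1}
$$
where $D_\alpha^*$ is the sandwiched Rényi divergence. Cheng and Gao [2] proved achievability, and Cheng, Gao, Li, and Qiu [3] proved the matching converse.

That converse concerns a prescribed construction, as does the converse of Regula and Cheng [4] for four-wise independent hashing. Its proof uses independence through a Rosenthal inequality. The protocol itself does not require independence, so one can ask how far (1) improves with the best auxiliary state.

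Two earlier lines of work bear on this question. Li and Yao [5] found the optimal exponent of catalytic decoupling below a critical rate. Their criterion is the purified distance, which fixes a trace-distance exponent only within a factor of two. In port-based teleportation, a relative of convex splitting for a maximally entangled input, optimizing the resource reduces the infidelity from order $M^{-1}$ to order $M^{-2}$ [6]. The optimal order in dimension $d$ is $d^4/M^2$ [7].

In this paper we prove a converse against every auxiliary state, entangled or not, and construct states that meet it. The results for a non-product state are collected in Table I, where
$$
I_\alpha^{**}=\min_{\tau,\sigma}D_\alpha^*(\rho_{AB}\|\tau\otimes\sigma),\qquad
S_p=\min_{\tau,\sigma}\big\|(\tau\otimes\sigma)^{-1/4}\rho_{AB}(\tau\otimes\sigma)^{-1/4}\big\|_{(p)},
$$
and $\|\cdot\|_{(p)}$ is the $\ell_p$ norm of the operator Schmidt coefficients. The rates $R_1\le R_2\le R_3$ are defined in (5).

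**Table I. The optimal trace-distance exponent (Theorem 9).**

| Rates | Exponent | Status |
|---|---|---|
| $R\le R_2$ | $\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}(R-I_\alpha^{**})$ | Exact; equals (1) with the best $\tau_A$ |
| $R_2<R\le R_3$ | $\max_{1\le p\le2}(R/p-\log S_p)$ | Exact; exceeds (1) for every $\tau_A$ |
| $R>R_3$ | $\max_{1\le p\le2}(R/p-\log S_p)$ | Upper bound; exact for classical $A$ and for pure or Bell-diagonal states |

The construction perturbs the reference state by a random matrix shared among many registers. Inserting the input then amounts to a derivative with respect to the perturbation, and integration by parts gains a factor $1/M$.

The converse has three parts. Below $R_1$, a resolvent test detects the input whatever the other registers hold. Above $R_2$, we append our own construction to the given auxiliary state and show that its perturbation can still be estimated. Between these rates, any gain could be amplified until it contradicted the bound above $R_2$.

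Section II collects the lemmas. Section III states and proves the main theorem and gives examples.

## II. Preliminaries

### A. Notation

The systems $A$ and $B$ are finite-dimensional, and logarithms are natural. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, $H$ for entropy, and $\theta\cdot v=\sum_k\theta_kv_k$.

Every operator $x$ on $AB$ has a Schmidt decomposition $x=\sum_ic_i\,a_i\otimes b_i$, with $c_i>0$ and Hilbert–Schmidt orthonormal families $(a_i)$, $(b_i)$. These can be chosen self-adjoint when $x$ is. Put $\|x\|_{(p)}=(\sum_ic_i^p)^{1/p}$. This is the Schatten norm of $x$ viewed as a map between Hilbert–Schmidt spaces. It does not increase when $x$ is multiplied on either side by a product contraction.

For a state $\Omega$ and an operator $x$ on its support, let
$$\|x\|_{q;\Omega}=\|\Omega^{-(1-1/q)/2}\,x\,\Omega^{-(1-1/q)/2}\|_q.$$
Every channel $\Phi$ satisfies $\|\Phi(x)\|_{q;\Phi(\Omega)}\le\|x\|_{q;\Omega}$ for $q\ge1$ [8].

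We use the three-lines theorem for Schatten norms [8]. If $f$ is bounded and analytic on $0\le\operatorname{Re}z\le1$, and $1/p=(1-\theta)/p_0+\theta/p_1$, then
$$\|f(\theta)\|_p\le\sup_t\|f(it)\|_{p_0}^{1-\theta}\,\sup_t\|f(1+it)\|_{p_1}^{\theta}.$$
For a state $\omega$, the choice $f(z)=Z\omega^{z/2}$ gives
$$
\|Z\omega^{t}\|_{1/t}\le\|Z\|^{1-2t}(\operatorname{Tr}\omega Z^*Z)^{t},\qquad 0<t\le\tfrac12.\tag{2}
$$
For self-adjoint $d\times d$ matrices $Z_i$ and independent standard Gaussians $g_i$, [9, Theorem 4.1.1] gives
$$
\mathbb E\Big\|\sum_ig_iZ_i\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_iZ_i^2\Big\|^{1/2}.\tag{3}
$$

Fix a non-product state $\rho=\rho_{AB}$ with faithful marginals. For $0<s\le1$ and faithful states $\tau$ on $A$ and $\sigma$ on $B$, set $\bar s=\min\{s,\frac12\}$, $\Omega=\tau\otimes\sigma$, and $X=\Omega^{-\bar s/2}\rho\,\Omega^{-\bar s/2}$. Define
$$
N_s(\tau,\sigma)=\begin{cases}\|X\|_{1/(1-s)},&s\le\frac12,\\ \|X\|_{(1/s)},&s\ge\frac12,\end{cases}
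\qquad \varphi(s)=\min_{\tau,\sigma}\log N_s(\tau,\sigma).\tag{4}
$$
The two expressions agree at $s=\frac12$. Thus $\varphi(s)=sI^{**}_{1/(1-s)}$ for $s\le\frac12$, and $\varphi(s)=\log S_{1/s}$ for $s\ge\frac12$. The quantity $I_\alpha^{**}$ is studied in [10]. Weighted Schmidt coefficients of a similar kind underlie quantum maximal correlation [11].

**Proposition 1.**

1. The minimum in (4) is attained at a unique pair. The function $\varphi$ is continuous and convex, with $\varphi(0+)=0$ and $\varphi(s)\ge\bar sI(A:B)_\rho>0$. It is continuously differentiable on $(0,\frac12]$ and on $[\frac12,1)$, with one-sided derivatives at $\frac12$.
2. For $s\le\frac12$, write $X=e^{\varphi(s)}\omega^{1-s}$ at the minimizer. Then $\omega$ is a state with marginals $\tau,\sigma$, and $\varphi'_-(s)=I(A:B)_\omega$.
3. For $\frac12\le s<1$, write a self-adjoint Schmidt decomposition at the minimizer as $X=e^{\varphi(s)}\sum_iw_i^s\,a_i\otimes b_i$. Then $w$ is a probability vector, $\sum_iw_ia_i^2=\tau$, $\sum_iw_ib_i^2=\sigma$, and $\varphi'_+(s)=H(w)$.

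*Proof.* Monotonicity of Rényi divergences and of $\ell_p$ norms gives $\log N_s\ge\bar sD(\rho\|\tau\otimes\sigma)$. This proves the lower bound on $\varphi$. It also confines the minimization to a compact set of faithful pairs when $s$ is bounded away from zero. Existence and continuity follow. The bound $\varphi(s)\le sI_2^{**}$ for $s\le\frac12$ gives $\varphi(0+)=0$.

The operators $W_A=\tau^{\bar s}$ and $W_B=\sigma^{\bar s}$ have unit $1/\bar s$-norm. Take two triples $(s_j,\tau_j,\sigma_j)$, $j=0,1$, on the same side of $\frac12$, and let $s=(s_0+s_1)/2$. Write $W_{A,j}=C_AD_A^{\,j}C_A^*$ with $C_A$ invertible and $D_A>0$, and put $W_A=C_AD_A^{1/2}C_A^*$. Do the same on $B$, and let $C=C_A\otimes C_B$ and $D=D_A\otimes D_B$.

The three-lines theorem for $C_AD_A^{z/2}$ gives $\|W_A\|_{1/\bar s}\le1$, and likewise on $B$. Applied to $D^{-z/2}C^{-1}\rho\,(C^*)^{-1}D^{-z/2}$, it shows that the weights $W_A,W_B$ give a norm at most $(N_{s_0}N_{s_1})^{1/2}$. Normalizing the weights can only lower that norm. Hence $\varphi$ is convex on each side of $\frac12$.

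If $s_0=s_1$ and $\tau_0\ne\tau_1$, then $W_A\le(W_{A,0}+W_{A,1})/2$, so $\|W_A\|_{1/\bar s}<1$ by strict convexity of the norm. Normalization then gives a strict decrease. The same holds on $B$, which proves uniqueness.

At the minimizer, replace $W_A$ by $W_A^{1/2}e^{2tK}W_A^{1/2}$ with $K$ self-adjoint, and renormalize. Up to product unitaries and the normalizing factor, $X$ becomes $e^{-tK}Xe^{-tK}$. The derivative of $\log N_s$ at $t=0$ is $2\operatorname{Tr}K(\tau-\omega_A)$ in part 2 and $2\operatorname{Tr}K(\tau-\sum_iw_ia_i^2)$ in part 3. It vanishes for every $K$, and the same argument applies to $B$.

At any fixed pair $(\tau,\sigma)$, define $\omega$ and $w$ by normalizing $X$ in the same way. Then $\partial_s\log N_s$ equals $D(\omega\|\Omega)$ or $H(w)$, respectively. These derivatives are jointly continuous and the minimizer is unique, so the envelope theorem gives the assertions about $\varphi'$.

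Finally, at $s=\frac12$, regard $\omega^{1/2}$ as a unit vector on $ABA'B'$. Its marginal on $AA'$ has spectrum $w$. Weak monotonicity, $H(AA')+H(AB)\ge H(A')+H(B)$, gives $H(w)\ge I(A:B)_\omega$. Thus $\varphi$ is convex across $\frac12$. ∎

The last step is the reflected-entropy inequality of Dutta and Faulkner [12]. We define
$$
G_a(R)=\sup_{0<s\le a}\{sR-\varphi(s)\},\qquad R_1=\varphi'_-(\tfrac12),\quad R_2=\varphi'_+(\tfrac12),\quad R_3=\varphi'(\tfrac34).\tag{5}
$$
Then $G_{1/2}$ is (1) optimized over $\tau_A$. Each $G_a$ is nondecreasing and 1-Lipschitz. Part 1 also gives $G_1(R)<R$ for $R>0$.

### B. Lemmas for the direct bound

For a state $\gamma$ on $M-1$ copies of $A$, define the channel
$$\mathcal J_\gamma(x)=\operatorname{Sym}(x\otimes\gamma),$$
where $\operatorname{Sym}$ averages over permutations of the $M$ copies of $A$. Given a state $\tau$ on $A$, put
$$x^\circ=x-\tau\otimes\operatorname{Tr}_Ax,\qquad \mathcal D_M(x|\tau)=\min_\gamma\|\mathcal J_\gamma(x^\circ)\|_1.$$

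**Lemma 2 (Concatenation).** The quantity $\mathcal D_M$ is nonincreasing in $M$, and
$$\mathcal D_{M+M'}(x+x'|\tau)\le\mathcal D_M(x|\tau)+\mathcal D_{M'}(x'|\tau).$$

*Proof.* The map $\mathcal J_{\gamma\otimes\gamma'}$ is obtained from either $\mathcal J_\gamma$ or $\mathcal J_{\gamma'}$ by applying a further channel. ∎

The next estimate is a form of the known quadratic identities for convex splitting [13].

**Lemma 3 (Independent registers).** Let $\tau,\sigma$ be faithful, $\gamma=\tau^{\otimes(M-1)}$, and $\Omega_M=\tau^{\otimes M}\otimes\sigma$. For $0\le\theta\le1$,
$$
\|\mathcal J_\gamma(x^\circ)\|_1\le\|\Omega_M^{-\theta/2}\mathcal J_\gamma(x^\circ)\Omega_M^{-(1-\theta)/2}\|_2\le M^{-1/2}\|\Omega^{-\theta/2}x\,\Omega^{-(1-\theta)/2}\|_2 .
$$

*Proof.* The first inequality is Hölder's. The weighted 2-norm is a tensor product of Hilbert norms. In each $A$ factor, $\tau$ is a unit vector whose orthogonal complement consists of the traceless operators. Hence $x\mapsto x^\circ$ is an orthogonal projection, and the $M$ summands of $\mathcal J_\gamma(x^\circ)$ are orthogonal. ∎

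**Lemma 4 (A truncated Gaussian).** Let $\mathsf n$ be a seminorm on a Euclidean space, with standard Gaussian mean at most $\frac12$. There is a probability density $\mu$ supported in $\{\mathsf n\le2\}$ whose score $\ell=-\nabla\log\mu$ satisfies $\mathbb E_\mu\ell\ell^{\mathsf T}\le16\cdot\mathbf 1$. Moreover, $\mathbb E_\mu[\ell_if]=\mathbb E_\mu[\partial_if]$ for every polynomial $f$.

*Proof.* Multiply the Gaussian density by $\chi(\mathsf n(g))^2$, where $\chi(t)=\min\{1,[2-t]_+\}$, and normalize. By Markov's inequality, the normalizing constant is at least $\frac12$.

For a unit vector $e$, conditioning on $e\cdot g$ gives $\sqrt{2/\pi}\,\mathsf n(e)\le\frac12$. Thus $\mathsf n$ is $\frac23$-Lipschitz, and
$$\mathbb E_\mu(e\cdot\ell)^2\le2\,\mathbb E_{\rm Gauss}\big((e\cdot g)\chi-2\chi'\partial_e\mathsf n\big)^2\le2(1+\tfrac43)^2\le16.$$
Integration by parts is valid because $\mu$ is locally Lipschitz with Gaussian decay. ∎

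Suppose that $\tau_g=\tau_0+\sum_ig_ih_i$ is a state for every $g$ in the support of $\mu$, and let $\gamma=\mathbb E_\mu\tau_g^{\otimes(M-1)}$. Since $\partial_i\tau_g^{\otimes M}=M\operatorname{Sym}(h_i\otimes\tau_g^{\otimes(M-1)})$, we have
$$
\mathcal J_\gamma(h_i)=\frac1M\,\mathbb E_\mu\big[\ell_i\,\tau_g^{\otimes M}\big].\tag{6}
$$

**Lemma 5 (Correlated registers).** Let $\tau,\sigma$ be faithful, and let $x=\sum_ia_i\otimes b_i$ with the $a_i$ self-adjoint. With $\Lambda=\sqrt{2\log(2|A|)}$,
$$
\mathcal D_M(x|\tau)\le\frac{32\Lambda}{M}\Big(\sum_i\operatorname{Tr}a_i\tau^{-1}a_i\Big)^{1/2}\Big(\sum_i\|\sigma^{-1/2}b_i\|_2^2\Big)^{1/2}.
$$
The same holds with $b_i\sigma^{-1/2}$ in the last factor.

*Proof.* Replacing $a_i$ by $a_i-\tau\operatorname{Tr}a_i$ turns $x$ into $x^\circ$ and does not increase the first sum. We may thus assume that the $a_i$ are traceless and, by scaling, that this sum is one.

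Put $\tau_0=\frac12(\tau+\sum_ia_i\tau^{-1}a_i)$ and $Z_i=\tau_0^{-1/2}a_i\tau_0^{-1/2}$. Since $\tau_0^{-1}\le2\tau^{-1}$, we have $\sum_iZ_i^2\le4\cdot\mathbf 1$. By (3), Lemma 4 applies to $\mathsf n(g)=\|g\cdot Z\|/(4\Lambda)$. On the support of $\mu$, the operator $\tau_g=\tau_0+g\cdot a/(8\Lambda)$ is a state. Now (6) gives
$$\|\mathcal J_\gamma(x)\|_1\le\frac{8\Lambda}{M}\,\mathbb E_\mu\|\ell\cdot b\|_1\le\frac{8\Lambda}{M}\big(\mathbb E_\mu\|\sigma^{-1/2}\ell\cdot b\|_2^2\big)^{1/2}.$$
The covariance bound in Lemma 4 completes the proof. Hölder's inequality allows $\sigma^{-1/2}$ on either side. ∎

### C. Lemmas for the converse

The following conventions apply in Lemma 6 and in the converse proofs. Fix $s$, its minimizing pair, and a small $\delta>0$. The letters $\rho,\tau,\sigma,\Omega,\omega$ then denote $n$th tensor powers. Put
$$N=e^{n\varphi(s)},\qquad r=e^{n\varphi'(s)},$$
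using the left derivative at $s=\frac12$.

We write $a\lesssim b$ if $a\le e^{Cn\delta}b$ for all large $n$, with $C$ an absolute constant. The letter $c$ denotes positive constants that may depend on $\delta$ but not on $n$.

The typical projector of a tensor power $\varrho$ selects its eigenvalues within a factor $e^{\pm n\delta}$ of $e^{-H(\varrho)}$. For large $n$ it carries mass at least $1-e^{-cn}$. Let $P,Q$ be the typical projectors of $\tau,\sigma$.

**Lemma 6 (A typical test).** Let $s\le\frac12$, and let $\Pi$ be the typical projector of $\omega$. Set
$$Y=(P\otimes Q)\,\omega^s\Pi\,(P\otimes Q),\qquad \kappa=(re^{3n\delta})^{-s},\qquad T=\kappa\,\Omega^{-s/2}Y\Omega^{-s/2}.$$
Then $0\le T\le\mathbf 1$, and for large $n$,
$$\|Y-\omega^s\|_{1/s}\le e^{-cn},\qquad\|\operatorname{Tr}_A\tau T\|\lesssim r^{-1},\qquad\|\operatorname{Tr}_B\sigma T\|\lesssim r^{-1}.$$

*Proof.* By Proposition 1, $\log r=H(\tau)+H(\sigma)-H(\omega)$, which gives $T\le\mathbf 1$. Since $\omega$ has marginals $\tau,\sigma$, the estimate for $Y$ follows from (2) with $Z=\mathbf 1-\Pi$ and $Z=\mathbf 1-P\otimes Q$.

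Next, $\omega^s\Pi\lesssim e^{(1-s)H(\omega)}\omega$. Therefore
$$\operatorname{Tr}_A\tau T\lesssim\kappa\,e^{(1-s)(H(\omega)-H(\tau))}\,Q\sigma^{1-s}\lesssim\kappa r^{s-1}Q\le r^{-1}Q.$$
The other partial trace is treated in the same way. ∎

The next lemma estimates many noncommuting expectation values when arbitrary registers have been mixed into the sample. It combines a pointer measurement in the manner of Arthurs and Kelly [14], the support property of the Weyl calculus [15], and the standard analysis of least squares over a convex set [16].

**Lemma 7 (Estimation despite inserted registers).** Let $\pi$ be the maximally mixed state of a $d$-dimensional system. Let $(v_k)_{k\in I}$ be finitely many traceless self-adjoint operators with
$$\Big\|\sum_kv_k^2\Big\|\le K_1,\qquad \operatorname{Tr}\pi(\theta\cdot v)^2\le K_2|\theta|^2\quad(\theta\in\mathbb R^I).$$
For integers $\lambda\ge1$ and $M\ge0$, there is a permutation-invariant measurement on $\lambda+M$ registers, with outcome $\hat m\in\mathbb R^I$, that has the following property. On any state $\varrho^{\otimes\lambda}\otimes\gamma$ with $\|\varrho-\pi\|\le1/d$, the vector $m=(\operatorname{Tr}\varrho v_k)_k$ satisfies
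$$\mathbb E|\hat m-m|^2\le\frac4\lambda\Big((1+K_2^2)|I|+K_1+M\|m\cdot v\|\Big).$$

*Proof.* Take a pointer $L^2(\mathbb R^I)$ with position $\xi$ and momentum $p$. Prepare it in the centered pure Gaussian state with $\mathbb E\xi_k^2=\lambda$ and $\mathbb Ep_k^2=1/(4\lambda)$. Apply $\exp(-i\sum_jp\cdot v^{(j)})$, where $j$ runs over all registers, and measure $\xi$. This unitary factors as $U_\gamma U_\varrho$ according to the two groups of registers.

*The independent registers.* Duhamel's formula gives
$$U_\varrho^*\xi_kU_\varrho=\xi_k+\sum_{j\le\lambda}\tilde v_k^{(j)},\qquad\tilde v_k=\int_0^1e^{itp\cdot v}v_ke^{-itp\cdot v}\,dt.$$
For every $p$, convexity of the square gives $\|\sum_k\tilde v_k^2\|\le K_1$. Also $\operatorname{Tr}\varrho\tilde v_k=\operatorname{Tr}\tilde\varrho v_k$, where $\tilde\varrho=\int_0^1e^{-itp\cdot v}\varrho\, e^{itp\cdot v}dt$ satisfies
$$\|\tilde\varrho-\varrho\|_2\le\tfrac12\|[p\cdot v,\varrho-\pi]\|_2\le\sqrt{K_2/d}\,|p|.$$
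The map $z\mapsto(\operatorname{Tr}zv_k)_k$ has Hilbert–Schmidt-to-Euclidean norm at most $\sqrt{K_2d}$. Thus $(\operatorname{Tr}\varrho\tilde v_k)_k$ is within $K_2|p|$ of $m$. Adding the pointer noise, the variance, and the squared bias, a position measurement $\xi_0$ made after $U_\varrho$ alone would satisfy
$$\mathbb E|\xi_0-\lambda m|^2\le2\lambda|I|+2\big(\lambda K_1+\lambda K_2^2|I|/4\big).\tag{7}$$

*The inserted registers.* Let $\mathcal K\subset\mathbb R^I$ be the compact symmetric convex set with support function $\theta\mapsto M\|\theta\cdot v\|$. As a function of $p$, the matrix $U_\gamma$ is entire, with norm at most $\exp(M\|\operatorname{Im}p\cdot v\|)$. By the Paley–Wiener–Schwartz theorem [17, Theorem 7.3.1], it acts in position space by convolution with a matrix-valued distribution supported in $\mathcal K$.

Thus $U_\gamma$ maps vectors supported in a closed ball $\mathcal B$ to vectors supported in $\mathcal B+\mathcal K$. Since it is unitary, $\Pr\{\xi\notin\mathcal B+\mathcal K\}\le\Pr\{\xi_0\notin\mathcal B\}$. Taking balls centered at $\lambda m$, we can write
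$$\xi=\lambda m+z+\varepsilon,\qquad z\in\mathcal K,$$
with $\mathbb E|\varepsilon|^2$ at most the right side of (7).

*The estimator.* Set $\hat m=(\xi-\operatorname{Proj}_{\mathcal K}\xi)/\lambda$, and let $z'=\operatorname{Proj}_{\mathcal K}(\lambda m+z)$. The projection inequality gives
$$|z-z'|^2\le\lambda\, m\cdot(z'-z)\le2\lambda M\|m\cdot v\|.$$
Since $\mathrm{id}-\operatorname{Proj}_{\mathcal K}$ is 1-Lipschitz, $\lambda|\hat m-m|\le|\varepsilon|+|z-z'|$. Squaring and using (7) proves the claim. ∎

## III. Convex splitting with an arbitrary auxiliary state

### A. Problem statement and main result

**Definition 8.** Alice holds the system $A$ of $\rho_{AB}$ and, independently of it, a state $\gamma$ on $M-1$ further copies of $A$. She inserts $A$ at a uniformly random position and discards the position, obtaining $\hat\rho_{A_1\cdots A_MB}$. The optimal error is
$$\Delta_M(\rho)=\min_\gamma\tfrac12\big\|\hat\rho_{A_1\cdots A_MB}-\hat\rho_{A_1\cdots A_M}\otimes\rho_B\big\|_1.$$

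The distance to any other target of the form $\vartheta\otimes\rho_B$, including the target in [3], is at least half of this distance. A further random permutation cannot increase the error, so
$$2\Delta_M(\rho)=\min_\gamma\|\mathcal J_\gamma(\rho-\rho_A\otimes\rho_B)\|_1=\mathcal D_M(\rho|\rho_A).$$
We may assume that the marginals are faithful. Indeed, one can apply to each register a channel into $\operatorname{supp}\rho_A$ that fixes the operators on that subspace.

With $M_n=\lceil e^{nR}\rceil$, let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-\frac1n\log\Delta_{M_n}(\rho^{\otimes n})$. Here $\gamma$ ranges over all states on $M_n-1$ copies of $A^n$.

**Theorem 9.** For every finite-dimensional non-product state $\rho_{AB}$ and every $R>0$,
$$G_{3/4}(R)\le\underline E(R)\le\overline E(R)\le G_1(R).\tag{8}$$
Moreover, $\underline E(R)=\overline E(R)=G_1(R)$ at every rate in each of the following cases:

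- (a) $A$ is classical.
- (b) $\rho_{AB}=\sum_{i,j}\rho_{ij}|ii\rangle\langle jj|$ is maximally correlated, which includes all pure states.
- (c) $\rho_{AB}$ is invariant under a group of product unitaries whose first factors act irreducibly on $A$.

The lower bounds are achieved with fully separable auxiliary states.

By convexity of $\varphi$, both sides of (8) equal $G_{1/2}(R)$ for $R\le R_2$, and they remain equal for $R\le R_3$. For every $R>R_2$ we have $G_{3/4}(R)>G_{1/2}(R)$. Thus the best exponent in (1) can be improved if and only if $R>R_2$.

The proofs use $\mathcal D_M$ with a convenient reference state, as the next lemma permits.

**Lemma 10 (Change of target).** For every state $\tau$ on $A$,
$$\Delta_M(\rho)\le\mathcal D_M(\rho|\tau),\qquad\mathcal D_{2M}(\rho|\tau)\le2\Delta_M(\rho)+2/M.$$

*Proof.* We have $\rho^\circ=(\rho-\rho_A\otimes\rho_B)+(\rho_A-\tau)\otimes\rho_B$. Tracing out $B$ gives $\|\mathcal J_\gamma(\rho_A-\tau)\|_1\le\|\mathcal J_\gamma(\rho^\circ)\|_1$, and the first bound follows.

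For the second, take $\gamma'=\int_0^1(t\rho_A+(1-t)\tau)^{\otimes(M-1)}dt$. Then $\mathcal J_{\gamma'}(\rho_A-\tau)=(\rho_A^{\otimes M}-\tau^{\otimes M})/M$. Concatenate $\gamma'$ with a minimizer for $\Delta_M$. ∎

Consequently, if $E<R$ and $\mathcal D_{2M_n}(\rho^{\otimes n}|\tau_n)\ge e^{-nE}$ for some states $\tau_n$ and all large $n$, then $\overline E(R)\le E$.

### B. The direct bound

For $s\le\frac12$, the bound $\underline E(R)\ge sR-\varphi(s)$ follows from the achievability of (1) and Lemma 10.

Fix $\frac12<s\le1$ and faithful $\tau,\sigma$. Split $\rho^{\otimes n}$ into the polynomially many blocks
$$x=(P_t\otimes Q_q)\,\rho^{\otimes n}\,(P_{t'}\otimes Q_{q'}),$$
where $P_t$ and $Q_q$ project onto the eigenvalues $t$ of $\tau^{\otimes n}$ and $q$ of $\sigma^{\otimes n}$. For one nonzero block, put $u=\log(t/t')$ and $v=\log(q/q')$. With $N=N_s(\tau,\sigma)^n$,
$$z:=\|x\|_{(1/s)}\le N(tt'qq')^{1/4}.$$

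Given $k>0$, let $x_1$ consist of the Schmidt terms of $x$ with coefficient $c_i>zk^{-s}$, and let $x_2=x-x_1$. Then
$$\|x_1\|_{(1)}\le zk^{1-s},\qquad\|x_2\|_2\le zk^{1/2-s}.$$

Write each term of $x_1$ as $\sqrt{c_i}\,a_i\otimes\sqrt{c_i}\,b_i$, and split $a_i$ into self-adjoint real and imaginary parts. In Lemma 5, the first sum is at most $\|x_1\|_{(1)}/\min\{t,t'\}$. With $\sigma^{-1/2}$ on the better side, the second is at most $2\|x_1\|_{(1)}/\max\{q,q'\}$. For $x_2$, use Lemma 3 with the better of $\theta=0$ and $\theta=1$. We obtain
$$
\begin{aligned}
\mathcal D_M(x_1|\tau^{\otimes n})&\le O(\sqrt n)\,N\,\frac{k^{1-s}}{M}\,e^{(|u|-|v|)/4},\\
\mathcal D_M(x_2|\tau^{\otimes n})&\le N\,\frac{k^{1/2-s}}{\sqrt M}\,e^{-|u+v|/4}.
\end{aligned}\tag{9}
$$

Choose $k=Me^{-|u+v|}$. Since $|u|-|v|\le|u+v|$, both bounds are at most
$$O(\sqrt n)\,NM^{-s}\,e^{(s-3/4)|u+v|}.$$
For $s\le\frac34$ the last factor is at most one. Divide the $M_n$ registers equally among the polynomially many pieces. Lemmas 2 and 10 then give
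$$\underline E(R)\ge sR-\log N_s(\tau,\sigma).\tag{10}$$
This proves the first inequality in (8). All the auxiliary states used are mixtures of product states.

If every nonzero block has $|u|\le|v|$, the choice $k=M$ in (9) gives (10) for all $s\le1$. In cases (a)–(c) this condition holds at the minimizing pair, which inherits the symmetries of $\rho$ by uniqueness:

- In case (a), $\tau$ is diagonal and commutes with $\rho$, so $u=0$.
- In case (b), invariance under diagonal $U\otimes\bar U$ and under the swap makes $\tau=\sigma$ diagonal, so $u=v$.
- In case (c), $\tau$ is maximally mixed, so $u=0$.

This proves all the lower bounds in Theorem 9.

### C. The converse below $R_1$

Fix $s\le\frac12$ and $\frac34\varphi'_-(s)<R<\varphi'_-(s)$. Let $M=2M_n$, and let $\gamma$ be any state on $A_2^n\cdots A_M^n$. Write $T_j$ for the test of Lemma 6 acting on $A_j^nB^n$, and put
$$S=\sum_{j=2}^MT_j,\qquad V=(\mathbf 1+S)^{-1},\qquad F=\mathbf 1-(\mathbf 1+S+T_1)^{-1}.$$
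The operator $F$ is a permutation-invariant test. Since $\operatorname{Tr}_A\rho^\circ=0$ and $V$ does not act on the first register,
$$\|\mathcal J_\gamma(\rho^\circ)\|_1\ge\operatorname{Tr}(\rho^\circ\otimes\gamma)F=\operatorname{Tr}(\rho^\circ\otimes\gamma)D,$$
where
$$D=V-(\mathbf 1+S+T_1)^{-1}=VT_1^{1/2}(\mathbf 1+T_1^{1/2}VT_1^{1/2})^{-1}T_1^{1/2}V.$$
In particular, $\frac12VT_1V\le D\le VT_1V$.

Let $\bar V$ be the operator on $B^n$ obtained by averaging $V$ over $\gamma$. The average of $(V-\bar V)T_1(V-\bar V)$ is positive, so the average of $VT_1V$ is at least $\bar VT\bar V$. Therefore
$$\|\mathcal J_\gamma(\rho^\circ)\|_1\ge\tfrac12\operatorname{Tr}\rho\,\bar VT\bar V-\|\operatorname{Tr}_A\tau T\|.\tag{11}$$

The operator $\mathbf 1-\bar V$ is a positive contraction supported on $Q$. Since $\mathbf 1-V\le S$,
$$\operatorname{Tr}\sigma(\mathbf 1-\bar V)\le M\|\operatorname{Tr}_B\sigma T\|\lesssim M/r.$$
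Hence $Z=\sigma^{s/2}(\mathbf 1-\bar V)\sigma^{-s/2}$ satisfies $\|Z\|\lesssim1$ and $\operatorname{Tr}\sigma Z^*Z\lesssim M/r$. By (2),
$$\|ZY\|_{1/s}\le\|Z\omega^s\|_{1/s}\lesssim(M/r)^s.$$
The ratio $M/r$ decays exponentially. For small $\delta$, Hölder's inequality and Lemma 6 therefore give, uniformly in $\gamma$,
$$\operatorname{Tr}\rho\,\bar VT\bar V=\kappa N\operatorname{Tr}\omega^{1-s}(\mathbf 1-Z)Y(\mathbf 1-Z)^*=\kappa N(1+o(1)).$$

The last term of (11) is $\lesssim r^{-1}$, while $\kappa N\gtrsim r^{-1/2}$. Thus $\mathcal D_M(\rho|\tau)\gtrsim Nr^{-s}$. Lemma 10 and $\delta\to0$ yield
$$\overline E(R)\le s\varphi'_-(s)-\varphi(s)=G_1(\varphi'_-(s)).$$

By monotonicity in $M$, this holds for every $R<\varphi'_-(s)$. For $R<R_1$, the infimum of the values $\varphi'_-(s)>R$ is $\max\{R,\varphi'(0+)\}$. Since $G_1$ vanishes up to $\varphi'(0+)$, we conclude that $\overline E(R)\le G_1(R)$.

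### D. The converse above $R_2$

**Lemma 11.** Let $\frac12<s<1$, $R\ge\varphi'(s)$, and $\eta>0$ satisfy
$$(1-s)\big(R+\eta-\varphi'(s)\big)<\eta/2.\tag{12}$$
Put $M=2M_n$, $\lambda=\lceil e^{n(R+\eta)}\rceil$, $d=\operatorname{Tr}P$, and $\pi=P/d$. For all sufficiently small $\delta$,
$$\mathcal D_M(\rho|\pi)\ge(1-o(1))\,Nr^{1-s}/\lambda.$$

*Proof.* Use $w_i,a_i,b_i$ for the $n$-fold products of the data in Proposition 1. Then
$$\rho=N\sum_iw_i^s\,\alpha_i\otimes\beta_i,\qquad\alpha_i=\tau^{1/4}a_i\tau^{1/4},\quad\beta_i=\sigma^{1/4}b_i\sigma^{1/4}.$$

*Restriction to the typical subspace.* Apply the channel $x\mapsto PxP+\operatorname{Tr}[(\mathbf 1-P)x]\,\pi$ to every register. It commutes with permutations and sends $\rho-\pi\otimes\rho_B$ to
$$u=N\sum_iw_i^s\,h_i\otimes\beta_i,\qquad h_i=P\alpha_iP-\pi\operatorname{Tr}P\alpha_i.$$
It suffices to bound $\|\mathcal J_\gamma(u)\|_1$ from below for every state $\gamma$ on $M-1$ copies of the range of $P$.

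*Choice of observables.* Let $W=\operatorname{diag}(w)$ and $I=\{i:e^{-n\delta}\le rw_i\le e^{n\delta}\}$. Then $w(I)\to1$ and $|I|\lesssim r$. Define
$$v_k^0=P\tau^{-1/4}a_k\tau^{-1/4}P,\qquad y_k=Q\sigma^{-1/4}b_k\sigma^{-1/4}Q,$$
and the real matrices $C^A_{ki}=\operatorname{Tr}a_kPa_iP$ and $C^B_{ki}=\operatorname{Tr}b_kQb_iQ$. Both matrices are positive contractions. Since $\sum_iw_ia_i^2=\tau$,
$$\operatorname{Tr}W(\mathbf 1-C^A)=\sum_iw_i\|a_i-Pa_iP\|_2^2\le2\operatorname{Tr}\tau(\mathbf 1-P)\to0.$$
The same holds for $C^B$.

Call an index *heavy* if $rw_i>e^{3n\delta}$. There are at most $re^{-3n\delta}$ heavy indices. Let $L$ be the orthogonal projection onto the vectors that are supported in $I$ and orthogonal both to $(\operatorname{Tr}v_k^0)_k$ and to the heavy columns of $C^A$. Since $\varphi'(s)>0$, for small $\delta$ we have
$$\operatorname{Tr}W(\mathbf 1-L)\le w(I^c)+(re^{-3n\delta}+1)\,e^{n\delta}/r\to0.$$
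For $k\in I$, set $v_k=\sum_lL_{kl}v_l^0$. These operators are traceless, and
$$\operatorname{Tr}v_kh_i=(LC^A)_{ki},\qquad\operatorname{Tr}y_k\beta_i=C^B_{ki},\qquad\|LC^AW^{1/2}\|\lesssim r^{-1/2}.\tag{13}$$

We also need the bounds
$$
\begin{gathered}
\Big\|\sum_{k\in I}v_k^2\Big\|+\Big\|\sum_{k\in I}y_k^2\Big\|\lesssim r,\qquad
\operatorname{Tr}\pi(\theta\cdot v)^2+\operatorname{Tr}\sigma(\theta\cdot y)^2\lesssim|\theta|^2,\\
\Big\|\sum_iw_ih_i^2\Big\|\lesssim d^{-2},\qquad\|h_i\|_2^2\lesssim d^{-1}.
\end{gathered}\tag{14}
$$
To check them, recall that $\tau P$ and $\pi$ agree within factors $e^{Cn\delta}$. Since $\sum_{k\in I}a_k^2\lesssim r\tau$, we get $\sum_{k\in I}(v_k^0)^2\lesssim rd^{1/2}\tau^{1/2}P\lesssim rP$. The bound passes to the $v_k$ by the inequality
$$\sum_i\Big(\sum_k\Gamma_{ki}Z_k\Big)^2\le\|\Gamma\|^2\sum_kZ_k^2,\tag{15}$$
valid for real $\Gamma$ and self-adjoint $Z_k$. The $y_k$ are treated like the $v_k^0$. Similarly, $\sum_iw_i(P\alpha_iP)^2\lesssim d^{-1/2}\tau^{3/2}P\lesssim d^{-2}P$, and $|\operatorname{Tr}P\alpha_i|\le1$. The remaining bounds follow from orthonormality of the $a_i$ and $b_i$.

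*Appending a correlated state.* Define
$$h(g)=\sum_i\sqrt{w_i}\,g_ih_i,\qquad m^0(g)=LC^AW^{1/2}g,\qquad F_0(\theta)=\sum_{k\in I}(rw_k)^{1-s}\theta_ky_k.$$
By (3) and (13)–(15), the seminorm
$$d\|h(g)\|+\|m^0(g)\cdot v\|+\|F_0(m^0(g))\|$$
has Gaussian mean $\lesssim1$. Choose $\zeta\gtrsim1$ so that $4\zeta$ times this seminorm has mean at most $\frac12$, and take $\mu$ from Lemma 4. Put $\tau_g=\pi+\zeta h(g)$ and $m=\zeta m^0(g)=(\operatorname{Tr}\tau_gv_k)_k$. On the support of $\mu$,
$$\|\tau_g-\pi\|\le\frac1{2d},\qquad\|m\cdot v\|\le1,\qquad\|F_0(m)\|\le1.$$

Let $\gamma_0=\mathbb E_\mu\tau_g^{\otimes(\lambda-1)}$ and $J=\{i:w_i\ge1/\lambda\}$. For $\delta\le\eta$ we have $I\subset J$. Let $u'$ be the part of $u$ with indices outside $J$. By (6), $\mathcal J_{\gamma_0}(u)=\mathbb E_\mu e_g$, where
$$e_g=\frac{N}{\zeta\lambda}\,\tau_g^{\otimes\lambda}\otimes\sum_{i\in J}w_i^{s-1/2}\ell_i\beta_i+\mathcal J_{\tau_g^{\otimes(\lambda-1)}}(u').$$
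Write $\Theta_g=\tau_g^{\otimes\lambda}\otimes\sigma$. The $\beta_i$ are orthonormal for $\|\cdot\|_{2;\sigma}$, and $\tau_g\ge\pi/2$. Lemmas 3 and 4, together with (14), give
$$\mathbb E_\mu\|e_g\|_{2;\Theta_g}^2\lesssim\frac{N^2}{\lambda^2}\sum_{i\in J}w_i^{2s-1}+\frac{N^2}{\lambda}\sum_{i\notin J}w_i^{2s}\le N^2\lambda^{-2s}.\tag{16}$$

*The test.* Apply Lemma 7 on the $\lambda+M-1$ registers. Project its outcome onto the closed convex set $\{\theta:\|F_0(\theta)\|\le1\}$. This set contains $m$, so the estimation error does not increase. For every $g$ in the support of $\mu$, and uniformly in $\gamma$,
$$\mathbb E|\hat m-m|^2\lesssim(r+M)/\lambda\lesssim e^{-n\eta}.\tag{17}$$

If $\mathsf M$ is the resulting POVM, then $F=\int\mathsf M(d\hat m)\otimes F_0(\hat m)$ is a permutation-invariant contraction. Let $F_\gamma$ be its average over $\gamma$ on the $M-1$ auxiliary registers. Then
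$$\|\mathcal J_\gamma(u)\|_1\ge\|\mathcal J_{\gamma\otimes\gamma_0}(u)\|_1\ge\mathbb E_\mu\operatorname{Tr}e_gF_0(m)+\mathbb E_\mu\operatorname{Tr}e_g\big(F_\gamma-F_0(m)\big).\tag{18}$$

In the first term, $u'$ contributes nothing because $\operatorname{Tr}_Au'=0$. Lemma 4 gives $\mathbb E_\mu[\ell_im_k]=\zeta\sqrt{w_i}\,(LC^A)_{ki}$. The first term therefore equals
$$\frac{Nr^{1-s}}{\lambda}\operatorname{Tr}\big[W^s\,\mathbf 1_JC^AL\,W^{1-s}C^B\big].$$
Each matrix $Z\in\{\mathbf 1_J,C^A,L,C^B\}$ is a positive contraction with $\operatorname{Tr}W(\mathbf 1-Z)\to0$. By (2), $\|(\mathbf 1-Z)W^{1-s}\|_{1/(1-s)}\to0$. Remove the four factors one at a time, starting next to $W^{1-s}$. Since $\|W^s\|_{1/s}=1$, Hölder's inequality shows that the trace tends to $\operatorname{Tr}W=1$.

For the second term, we use $|\operatorname{Tr}eZ|\le\|e\|_{2;\Theta}(\operatorname{Tr}\Theta Z^2)^{1/2}$ for self-adjoint $Z$. The Kadison–Schwarz inequality, (14), and (17) give
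$$\operatorname{Tr}\Theta_g\big(F_\gamma-F_0(m)\big)^2\le\mathbb E\operatorname{Tr}\sigma F_0(\hat m-m)^2\lesssim e^{-n\eta}.$$
By (16), the second term of (18) has absolute value $\lesssim N\lambda^{-s}e^{-n\eta/2}$. Its ratio to the first is $\lesssim(\lambda/r)^{1-s}e^{-n\eta/2}$. By (12), this tends to zero for small $\delta$. ∎

Lemmas 10 and 11 give
$$\overline E(R)\le R+\eta-(1-s)\varphi'(s)-\varphi(s)\tag{19}$$
whenever the right side is less than $R$.

Now let $R>R_2$. If $R=\varphi'(s)$ for some $s\in(\frac12,1)$, then (12) holds for every $\eta>0$, and the right side of (19) is $G_1(R)+\eta$.

Otherwise $R>\varphi'(s)$ for all such $s$. Take $s=1-\epsilon$ and $\eta=4\epsilon R$ with $\epsilon<\frac14$. Then (12) holds, and the right side of (19) is at most $G_1(R)+5\epsilon R$.

Since $G_1(R)<R$, we may let $\eta\to0$ in either case. This gives $\overline E(R)\le G_1(R)$.

### E. The converse between $R_1$ and $R_2$

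Let $R_1\le R\le R_2$, so that $G_1(R)=R/2-\varphi(\frac12)$. Take $s=\frac12$, $M=2M_n$, and $\nu=N/\sqrt M$. Suppose that $\overline E(R)>G_1(R)$. By Lemma 10 and $G_1(R)<R$, there is $\eta>0$ such that $\mathcal D_M(\rho|\tau)\le\nu e^{-n\eta}$ for infinitely many $n$. We work along this subsequence.

Append $M-1$ copies of $\tau$ to a minimizing auxiliary state, and call the result $\gamma$. With $Y$ and $T$ from Lemma 6, put
$$\tilde\rho=N\Omega^{1/4}Y\Omega^{1/4}=\frac N\kappa\,\Omega^{1/2}T\,\Omega^{1/2},\qquad x=\mathcal J_\gamma(\rho^\circ),\qquad\tilde x=\mathcal J_\gamma(\tilde\rho^\circ).$$
Let $\vartheta=\mathcal J_\gamma(\tau)$ and $\Theta=\vartheta\otimes\sigma$. Both $x$ and $\tilde x$ lie on the support of $\Theta$, because $\Omega$ is faithful. Lemmas 3 and 6 and contractivity of the weighted norms give
$$\|x\|_1\le\nu e^{-n\eta},\qquad\|x\|_{2;\Theta}\le\nu,\qquad\|x-\tilde x\|_{2;\Theta}\le\nu e^{-cn}.\tag{20}$$

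*A fourth-moment bound.* Let $\mathcal E$ denote averaging over $\tau$ on the $A$ registers. Put $Z=T-\mathcal ET$ and $S=\sum_{j=1}^MZ_j$. Then $\|Z\|\le1$ and $b:=\|\mathcal EZ^2\|\le\|\mathcal ET\|\lesssim1/r$.

In $\mathcal ES^4$, every term with an index occurring only once vanishes. For $j\ne k$, the terms $Z_j^2Z_k^2$ and $Z_jZ_k^2Z_j$ contribute at most $b^2$ each. The crossing terms are controlled by
$$Z_jZ_kZ_jZ_k+Z_kZ_jZ_kZ_j\le Z_jZ_k^2Z_j+Z_kZ_j^2Z_k.$$
Thus $\|\mathcal ES^4\|\le Mb+3M^2b^2\lesssim(M/r)^2$, where we used $M\ge r$. Contractivity and the Araki–Lieb–Thirring inequality now give
$$\|\tilde x\|_{4;\Theta}\le\frac{N}{\kappa M}\big\|\Omega_M^{1/8}S\,\Omega_M^{1/8}\big\|_4\le\frac{N}{\kappa M}(\operatorname{Tr}\Omega_MS^4)^{1/4}\lesssim\nu.$$

*Amplifying the gain.* The three-lines theorem gives $\|x\|_{4/3;\Theta}\le\|x\|_1^{1/2}\|x\|_{2;\Theta}^{1/2}$. By Hölder's inequality and (20),
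$$\|x\|_{2;\Theta}^2\le\|x\|_{4/3;\Theta}\|\tilde x\|_{4;\Theta}+\|x\|_{2;\Theta}\|x-\tilde x\|_{2;\Theta}\le\nu^2\big(e^{Cn\delta-n\eta/2}+e^{-cn}\big).$$
Fix $\delta$ small. Then $\|x\|_{2;\Theta}\le\nu e^{-c_0n}$ for some $c_0>0$.

Now treat the $2M-1$ registers as one system with reference state $\vartheta$. The partial trace of $x$ over this system is zero. Apply Lemma 3 with $K$ such systems, and then symmetrize over all the individual registers. The result is
$$\big\|\mathcal J_{\gamma\otimes\vartheta^{\otimes(K-1)}}(\rho^\circ)\big\|_1\le\frac{Ne^{-c_0n}}{\sqrt{MK}}.$$
This construction uses at most $2MK$ registers. Hence
$$\overline E(R')\ge R'/2-\varphi(\tfrac12)+c_0\qquad\text{for every }R'>R.$$
For $R'>R_2$, however, Section III-D gives
$$\overline E(R')\le G_1(R')\le R'/2-\varphi(\tfrac12)+(R'-R_2)/2.$$
These bounds contradict each other when $0<R'-R_2<2c_0$. Therefore $\overline E(R)\le G_1(R)$, and the proof of Theorem 9 is complete. ∎

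### F. Examples

*Pure states.* Let $\rho_{AB}$ be pure and entangled, and let $\rho_A$ have eigenvalues $q_i$. By symmetry, the minimizing pair is $\tau=\sigma=\operatorname{diag}(t)$ in the Schmidt basis. Then $N_s=\sum_iq_it_i^{-2s}$ for $s\le\frac12$, and $N_s=\big(\sum_i(q_i/t_i)^{1/(2s)}\big)^{2s}$ for $s\ge\frac12$. Both are minimized by $t_i\propto q_i^{1/(1+2s)}$. In terms of Rényi entropies, the optimal exponent is
$$\max_{0\le s\le1}s\big(R-2H_{1/(1+2s)}(\rho_A)\big).$$
The best value of (1) is the same expression restricted to $s\le\frac12$. For a maximally entangled state of Schmidt rank $d$, the optimal exponent is $[R-2\log d]_+$, exactly twice that value. This agrees with the order $d^4/M^2$ for the teleportation infidelity in [7].

*Bell-diagonal states.* Let $\rho=\frac14(\mathbf 1+\sum_{k=1}^3c_k\,\mathsf P_k\otimes\mathsf P_k)$ with Pauli matrices $\mathsf P_k$ and $c\ne0$. Case (c) applies, both minimizers are maximally mixed, and
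$$\varphi(s)=s\log\Big(1+\sum_k|c_k|^{1/s}\Big),\qquad\tfrac12\le s\le1.$$
The critical rate $R_2$ is the entropy of the distribution proportional to $(1,c_1^2,c_2^2,c_3^2)$. For $R\ge\log4$ the optimal exponent is $R-\log(1+\sum_k|c_k|)$, whereas the best value of (1) is $\frac12\big(R-\log(1+\sum_kc_k^2)\big)$.

*Remark.* For states outside cases (a)–(c), Theorem 9 need not determine the exponent above $R_3$, and we do not claim that $G_1$ is attained there. The gap does stay bounded. Inequality (10) holds with $s=1$ whenever $\tau$ is maximally mixed, so both $\underline E(R)$ and $\overline E(R)$ are $R-O(1)$ as $R\to\infty$ for every non-product state.

## References

[1] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.* 119, 120506, 2017.

[2] H.-C. Cheng and L. Gao, "Tight one-shot analysis for convex splitting with applications in quantum information theory," arXiv:2304.12055.

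[3] H.-C. Cheng, L. Gao, S.-B. Li, and H. Qiu, "Exponential analysis for trace-distance errors in quantum information theory," arXiv:2611.34468.

[4] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[5] K. Li and Y. Yao, "Reliability function of quantum information decoupling via the sandwiched Rényi divergence," *Commun. Math. Phys.* 405, 2024.

[6] M. Christandl, F. Leditzky, C. Majenz, G. Smith, F. Speelman, and M. Walter, "Asymptotic performance of port-based teleportation," *Commun. Math. Phys.* 381, 2021.

[7] S. Yoshida, Y. Koizumi, M. Studziński, M. T. Quintino, and M. Murao, "One-to-one correspondence between deterministic port-based teleportation and unitary estimation," arXiv:2408.11902.

[8] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.* 54, 122202, 2013.

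[9] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.* 8, 2015.

[10] L. Burri, "Doubly minimized sandwiched Rényi mutual information: Properties and operational interpretation from strong converse exponent," arXiv:2406.03213.

[11] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.* 54, 082202, 2013.

[12] S. Dutta and T. Faulkner, "A canonical purification for the entanglement wedge cross-section," *J. High Energy Phys.* 2021(3), 178.

[13] G. Gour, "Convex split lemma without inequalities," preprint, 2025; P. Shteyner, R. Gangwar, and G. Gour, "Exact $\chi^2$ identities for quantum decoupling and convex splitting," arXiv:2612.23159.

[14] E. Arthurs and J. L. Kelly, "On the simultaneous measurement of a pair of conjugate observables," *Bell Syst. Tech. J.* 44, 1965.

[15] R. F. V. Anderson, "The Weyl functional calculus," *J. Funct. Anal.* 4, 1969.

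[16] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.* 42, 2014.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
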